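# Sufficient Conditions for Infinite Runs of XS-CC: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The XS-CC algorithm of Berry, Phillips and Porter maintains the connected components of an unending edge stream on a ring of finite-memory processors. It makes room by bulk deletions, called aging events. Their main theorem says that the algorithm never runs out of space and, outside aging, answers connectivity queries correctly. The theorem assumes that a bounded fraction of the storage survives each event, that non-duplicate edges arrive at a bounded rate, that the ring has enough bandwidth for these two bounds, and that aging always starts in time.

We give a short, self-contained proof. One induction on a composition of find maps replaces the simulation of a multi-pass streaming algorithm. One convex function bounds the storage in use, and the lead-time and bandwidth conditions control it at the two ends of an interval. We keep the original bandwidth condition and need no more lead time than the original.

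**Keywords:** streaming · graph algorithms · dynamic graphs · connected components

## 1 Introduction

A system that stores an infinite stream of graph edges in finite memory must sometimes delete edges, and the stream does not pause while it does so. In the X-Stream model [2, 3], an administrator deletes in bulk by issuing a predicate. The system then rebuilds its connectivity structure from the surviving edges while new edges compete for the same storage.

Berry, Phillips and Porter [3, Theorem 5] give conditions under which their algorithm XS-CC can repeat this cycle forever. For correctness, they show that the processors reproduce both intermediate streams of the W-Stream algorithm of Demetrescu, Finocchi and Ribichini [5], and then appeal to the correctness of that algorithm. This uses a hierarchy of nested components and an auxiliary routine that dumps all labels. It also uses three layout invariants and a recycling property, which they justify by discussing the protocol. For space, they give two separate timing estimates, one of which neglects the latency of the ring.

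**Contributions.** We prove the theorem directly from the rules that one processor follows.

- Correctness comes from one invariant: two vertices are connected exactly when the composition of the processors' find maps identifies them (Lemma 2). The argument is the same for new and recycled edges. It needs no W-Stream algorithm, nesting or dump routine.
- The layout of the edges follows from the rule that decides which edge a full processor gives up (Lemma 1). We assume no invariants.
- The space bound comes from evaluating a convex function at two points (Lemma 4), with latency and rounding included.

The result is Theorem 2. Its four hypotheses are those of [3], made precise, with the lead-time requirement slightly relaxed. Section 6 compares the hypotheses, and Section 7 compares our statement of XS-CC with the original pseudocode.

## 2 Preliminaries

One stream element arrives at each tick. It is an undirected edge, a connectivity query, or an aging command carrying a predicate.

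**Definition 1.** An edge becomes *active* when it arrives, and a repeated arrival refreshes its timestamp. An aging command deactivates the active edges that fail its predicate. The others are its *survivors*. We write $E_t$ for the set of edges active at tick $t$ and $G_t$ for the graph they form. A vertex on no active edge counts as isolated.

We write $z^+=\max(z,0)$. As in [3], hashing, union-find operations and predicate evaluations have unit cost.

## 3 X-Stream model

Processors $P_0,\dots,P_{p-1}$ form a one-way ring with *head* $P_0$ and *tail* $P_{p-1}$. Each can store $s$ edges, and $S=ps$. They communicate in *bundles* of $k$ slots: one *primary* slot followed by $r=k-1\ge1$ *payload* slots. Commands and tokens accompany a bundle without occupying a slot.

At tick $t$ the head starts a bundle with the arriving edge or query in its primary slot. Processor $P_i$ handles this bundle at tick $t+i$. Any payload that leaves the tail becomes the payload of the bundle started at tick $t+p$. We call the trip of one bundle from head to tail a *round*.

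### 3.1 Distributed data structures

A *record* is a copy of an edge with a timestamp. It is either *old* or *current*. An old record is *untested* or *unresolved*. A current record carries two vertex names, its *labels*, and may be marked as a *tree* record. The head *inserts* a record by making it current, setting its labels to its endpoints, and handling it as in Step 1 below.

Each $P_i$ keeps a union-find structure on vertex names. Its find map $f_i$ fixes every name that has not taken part in a union.

The system starts empty and in *normal mode*. When an aging command reaches $P_i$, it resets $f_i$ to the identity and makes all records in $P_i$ untested. The command also gives the head a *loader token*. The system is in *aging mode* until the token comes back from the tail to the head, and normal mode resumes with the following bundle. Aging commands are issued only in normal mode. In aging mode the head refuses queries and leaves their slots empty.

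### 3.2 The XS-CC rules

Processor $P_i$ performs three steps on each bundle.

**Step 1 (place).** Handle the slots in order. The head inserts every record it receives.

- For a query, apply $f_i$ to both of its names. The tail then answers yes if and only if they are equal.
- Store an unresolved record if it is in the primary slot. Leave it alone if it is in a payload slot.
- *Discard* a current record if $P_i$ holds a current record of the same edge, and give the held record the later timestamp. Otherwise apply $f_i$ to its labels and store it. If the labels now differ and $P_i$ has fewer than $s$ tree records, unite the labels and mark the record as a tree record.

If storing a record brings the count to $s+1$, then $P_i$ *overflows* and puts one record back in the slot. It chooses an unresolved record if it has one. Otherwise it chooses the newcomer, unless the newcomer has just been marked, in which case it chooses a current non-tree record.

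**Step 2 (test).** Apply the predicate to $r$ untested records, or to all of them if fewer remain. Delete those that fail and make the others unresolved. The head at once removes each such survivor from storage and inserts it, which cannot cause an overflow. There is one exception. If this is the head's $r$th test of the round and the head is full, it *ejects* the survivor, still unresolved, into the primary slot.

**Step 3 (load).** If $P_i$ holds the token, it moves unresolved records into empty payload slots for as long as both are available. If it then has no old records, it sends the token on with this bundle.

The system *fails* if the tail overflows (or ejects, which requires $p=1$). Apart from failure, records disappear only by being discarded or deleted.

### 3.3 Epochs

The aging commands divide the rounds into *epochs*. The round that carries a command is round $0$ of its epoch. Let $m_i$ be the number of records in $P_i$ when the command reaches it, and let $m=\sum_i m_i$.

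**Definition 2.** An epoch *starts cleanly* if these $m$ records are the previously active edges, one record each, if $m_{i+1}>0$ implies $m_i=s$, and if no payload is returning to the head.

The initial epoch has no command, token or old records, and we count its start as clean. Until Theorem 1, we consider one epoch that starts cleanly, up to the first failure if there is one.

**Observation 1.** *In a round that some processor begins with untested records, Step 1 at the head causes no overflow and leaves all slots empty.*

*Proof.* All processors test at the same rate and $m_0$ is the largest $m_i$, so the head begins the round with untested records. It has therefore kept the token so far. It never has unresolved records to load, so no payload slot has been used. No edge arrives in round $0$. In a later round, the $r$th test of the previous round has left the head with a vacancy, so an arriving edge is stored or discarded without overflow. ∎

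Thus the primary slot is free whenever the head ejects. Also, a current record never overflows a processor that holds untested records. Since a processor has at most $s$ tree records, the overflow rule always finds a record to put back.

## 4 Normal mode

The two lemmas of this section describe the structure that answers queries in normal mode. Both hold in aging mode too.

**Lemma 1.** *The numbers of current records and of tree records that a processor keeps never decrease. A current record leaves a processor only if $s$ current records remain there. If it leaves with different labels, the processor already had $s$ tree records.*

*Proof.* A current record leaves only in an overflow where no unresolved record is available. The newcomer is then current, and by Observation 1 so are all $s+1$ records. Hence the processor has $s$ current records both before and after. Tree records never leave.

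A newcomer whose labels differ after relabeling is either marked, or finds $s$ tree records and is put straight back. In particular, every non-tree record that stays has equal labels. This gives the last claim. ∎

Only insertions change the current records and the maps $f_i$. An insertion in Step 1 continues down the ring in its slot, and an insertion in Step 2 ends at the head. Every processor meets the insertions in the same order, so we can treat them one at a time. The state *after* an insertion means the state of each processor once that insertion and all earlier ones have gone by.

Let $H$ be the set of edges inserted so far in the epoch, and let
$$R=f_{p-1}\circ\cdots\circ f_0 .$$

**Lemma 2.** *Inserting an edge that is already in $H$ ends with its record being discarded. After every insertion that does not fail:*

*(a) $R(x)=R(y)$ if and only if $x$ and $y$ are connected in $H$;*

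*(b) the stored current records are the edges of $H$, one record each.*

*Proof.* Both (a) and (b) hold when $H$ is empty. Assume they hold, and insert an edge $xy$.

Let $P_b$, the *builder*, be the first processor with fewer than $s$ tree records. Put $b=p$ if there is none. By Lemma 1, no record with different labels has left $P_b$, and none leaves it during this insertion. Hence $f_i$ is the identity for $i>b$, and only $P_b$ can perform a union. If the new record reaches $P_b$, relabeling there gives it the labels $R(x)$ and $R(y)$.

Suppose $xy\in H$. Then $R(x)=R(y)$, so the new record is not marked. The stored copy of $xy$ has passed through every processor upstream of it. By Lemma 1, each of these holds $s$ current records, so it puts the newcomer back. The newcomer therefore reaches the copy and is discarded.

Suppose $xy\notin H$. The processors before $P_b$ pass the record on, so $b<p$ unless the system fails. Then $P_b$ unites $R(x)$ and $R(y)$ if they differ. This merges the classes of $x$ and $y$ under $R$ and changes no other class, which is the effect of adding $xy$ on the components of $H$. No two current records have the same edge, so none is discarded, and (b) persists. ∎

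## 5 Aging mode

### 5.1 Aging process

**Lemma 3.** *Let $n$ be the number of survivors.*

*(a) If the token has not left the tail before round $j$, then $j\le(s+n)/r$.*

*(b) If the token leaves the tail in round $L$, then no old record is stored after round $L$, and every survivor has been inserted by the end of round $L+p$.*

*Proof.* (a) The head makes its last test and passes the token in a round $h\le s/r$. Since $m_0$ is the largest $m_i$, no processor has untested records after Step 2 of that round.

At the end of each of the rounds $h,\dots,j-1$, the token therefore rests at a processor that still has an unresolved record. That processor has fewer than $s$ current records, so by Lemma 1 no current record has left it. It has also left no payload slot empty. The bundle thus takes $r$ unresolved records back to the head, where they become current. No survivor makes this trip twice, so $(j-h)r\le n$.

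(b) The token leaves a processor only when it has no old records. Old records move only downstream, until the head makes them current. Hence none is ever stored behind the token. The last old records in payload slots reach the head by round $L+p$. ∎

### 5.2 Aging correctness

**Theorem 1.** *Up to the first failure, if there is one, every epoch starts cleanly. Each normal-mode round leaves exactly one record of every active edge. A query that arrives in normal mode at tick $t$ is answered at tick $t+p$, correctly for $G_t$.*

*Proof.* We use induction on the epochs. Take a normal-mode round in an epoch that starts cleanly. Either this is the initial epoch or the round comes after round $L+p$. By Lemma 3(b), no old record exists, and $H$ consists of the survivors and the edges that have arrived in the epoch. So $H$ is the set of active edges, and by Lemma 2(b) each is stored once.

A query $(x,y)$ meets each processor after exactly the insertions that precede it. The tail therefore compares $R(x)$ with $R(y)$, and its answer is correct by Lemma 2(a).

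Whenever the next command can arrive, all records are current and no payload is returning. By Lemma 1, a processor has records only if those before it are full. So the next epoch starts cleanly. ∎

## 6 Conditions for successful aging

It remains to exclude failure. Call an arriving edge *unique* unless the system discards it as a duplicate.

**Definition 3.** Let $0\le c<1$ and $0<u,d\le1$. These are the surviving fraction, the rate of unique edges, and the tolerated fraction of query downtime. Put
$$\lambda=\frac{cS}{p(k-1)}=\frac{cs}{r},\qquad T=\frac{cS+s}{r}.$$
A run is *admissible* if the following hold.

- **(C1)** Each aging command has at most $cS$ survivors.
- **(C2)** While aging lasts, the first $j$ elements after the command include at most $\lceil uj\rceil$ unique edges, for every $j$.
- **(C3)** The bandwidth satisfies $\displaystyle k\ge1+\frac{(cp+1)u}{dp(1-c)}$.
- **(C4)** Aging always starts in time: $|E_t|\le S-u\lambda-1$ for all $t$.

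Conditions (C1) and (C3) are those of [3, Theorem 4]. Condition (C2) is the assumption, made in the proof of that theorem, of one non-duplicate edge per $1/u$ ticks.

For (C4), Lemma 3 of [3] requires aging to start while $\lambda+3p/2$ cells are free, and it sets $p$ of them aside for edges in transit. The active graph only grows between commands, so this requirement keeps $|E_t|\le S-\lambda-p/2$. That implies (C4) for $p\ge2$. For $p=1$ no edge is in transit, and (C4) again follows.

Note that (C4) bounds the active graph and not the storage in use. During aging the processors also hold inactive edges that await their test, and they may hold a survivor twice. The next lemma bounds the total. Its three terms count the survivors, the unique arrivals, and the records still untested at the start of round $j$.

**Lemma 4.** *Assume (C3), and let an epoch start cleanly with $m\le S-u\lambda$. Then*
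$$g(j):=cS+uj+\sum_{i=0}^{p-1}(m_i-rj)^+\le S\qquad\text{for }\lambda\le j\le T.$$

*Proof.* The function $g$ is convex, so it suffices to check the two endpoints.

Condition (C3) rearranges to $uT\le d(1-c)S$. Since $rT\ge s$, we get $g(T)=cS+uT\le S$.

Since $p\lambda\le T$, the same inequality gives $u\lambda\le(1-c)s$. The tail is either empty or preceded by full processors, so $m_{p-1}\le s-u\lambda$. Now $r\lambda=cs$. Hence each term of the sum in $g(\lambda)$ is at most $(1-c)s$, and the tail's term is at most $(1-c)s-u\lambda$. Therefore
$$g(\lambda)\le cS+u\lambda+(1-c)S-u\lambda=S.\qquad∎$$

**Theorem 2.** *In an admissible run on an infinite stream, XS-CC never fails. Every query that arrives in normal mode at tick $t$ is answered at tick $t+p$, correctly for $G_t$. Each aging command suspends queries for at most $d(1-c)S/u+p$ ticks.*

*Proof.* Suppose the first failure occurs in round $j$ of some epoch. That epoch starts cleanly by Theorem 1.

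Follow the failing slot backwards from the tail. A processor stores only current records and records in the primary slot, and loading produces neither. So every processor overflowed in this slot, except that the head may instead have ejected into it. By Observation 1, the head does not do both in one round.

Consider each processor just before this overflow or ejection. It holds $s$ records. These $S$ records are distinct, because a record still in $P_i$ at that moment cannot be stored downstream ahead of the failing slot. If the head overflowed, the record it was inserting is one more, making $S+1$.

*Case 1: the token left the tail before round $j$, or the epoch is the initial one.* No old records are stored, by Lemma 3(b), so the head overflowed and all $S+1$ records are current. By Lemma 2 they belong to different edges. All these edges are active, contrary to (C4).

*Case 2: otherwise.* Then $j\le T$ by Lemma 3(a) and (C1). Each of our records either predates the command or comes from a unique arrival. By (C2), there have been fewer than $uj+1$ unique arrivals, so $S<m+uj+1$. Condition (C4) gives $m\le S-u\lambda-1$, and hence $j>\lambda$.

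A record that predates the command and still exists is a survivor or was untested at the start of round $j$. There are at most $cS$ records of the first kind and $\sum_i(m_i-rj)^+$ of the second. If the head overflowed, we have $S+1$ records to account for. If it ejected, we have $S$, but the ejected record is of both kinds and is counted twice. Either way,
$$S+1<cS+\sum_i(m_i-rj)^+ +uj+1=g(j)+1 .$$
This contradicts Lemma 4.

So the system never fails, and Theorem 1 gives the claim about answers. By Lemma 3, each aging ends within $T+p\le d(1-c)S/u+p$ ticks of its command. ∎

**Keeping the schedule.** As in [3], the theorem assumes that each aging command is issued in time, which requires the previous aging to have ended. During aging, every active edge is a survivor or a unique arrival. There are at most $cS+\lceil u(T+p)\rceil<cS+d(1-c)S+p+1$ of these. Hence, if $(1-d)(1-c)S\ge u\lambda+p+2$, condition (C4) holds automatically in aging mode, and the administrator need only watch it in normal mode.

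**The meaning of $u$.** A new copy of a survivor that has not yet been reinserted takes up a cell, so (C2) counts it as unique. Also, (C2) bounds a rate and not merely an average over the whole aging. One example shows that the theorem would be false under either looser reading.

Take $p=4$, $k=2$, $c=3/4$, $u=1/5$ and $d=4/5$, which satisfy (C3). Let $s$ be a large multiple of $12$. Start aging with $3s$ survivors and $3s/4+6$ free cells, the amount required in [3]. Let the $s/4-6$ failing edges be spread evenly over the first three processors and tested last. Then nothing is deleted or loaded before round $11s/12$. Follow the command with copies of $3s/4+7$ different survivors stored outside the head. The system needs $S+1$ records and fails. Yet the active graph has not grown, and the burst has fewer than $uT=4s/5$ edges.

## 7 X-Stream edge processing specification

Section 3.2 condenses the pseudocode in Section 7 of [3]. Step 1 corresponds to ProcessEdge and its two subroutines, and Steps 2 and 3 to the aging part of ProcessBundle. Our stored current records are the resolved edges of [3], and an ejected record is a jeopardy edge. Three points needed a decision.

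1. The pseudocode forwards all payload edges downstream of the builder. Read literally, this could keep a recycled non-tree edge from ever settling. We let it settle, as Section 5.1 of [3] describes.
2. The pseudocode does not say which stored edges the duplicate test consults. We consult only current records, since merging a new edge into an untested record could lose it. This agrees with the proof of Theorem 3 in [3], which allows two copies of an edge during aging.
3. The pseudocode gives token handling only in outline. We pass the loader token as early as possible, without using a slot, and its new holder tests before it loads. We omit the builder token, since the proof of Lemma 2 shows that only the builder can perform a union anyway.

## 8 Related work

The algorithm, the theorem and the quantities $\lambda$ and $T$ are due to Berry, Phillips and Porter [3], and theirs is the only earlier proof we know. Our map $R$ is their relabeling function at the tail. Lemma 1 recovers their normal-mode invariants. The duplicate argument in Lemma 2 and the count in Lemma 3(a) follow the reasoning of their Theorems 2 and 4. We add the derivation of the layout from the overflow rule, the direct induction on $R$, and the convexity argument.

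X-Stream was introduced by Berry, Oster, Phillips, Plimpton and Shead [2], whose algorithm avoids failure until a constant fraction of the memory is full. Contraction in successive stages comes from the W-Stream algorithm [5]. Savage [7] gave a systolic structure for connected components much earlier. Crouch, McGregor and Stubbs [4] maintain connectivity when edges expire from a sliding window.

Two of our devices have well-known antecedents. Measuring time along a bundle, instead of by the global clock, is a simple case of retiming in the sense of Leiserson and Saxe [6]. Reserving enough space for an incremental rebuild to keep ahead of new allocations is familiar from Baker's real-time garbage collector [1]. Our proofs use no result from any of these papers.

## 9 Conclusion and future work

Under (C1)–(C4), XS-CC runs indefinitely. The overflow rule packs current records at the front of the ring, so the processors act as one union-find structure. A failure requires every processor to be full, and the lead-time and bandwidth conditions exclude this through one convex bound.

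The example in Section 6 shows that repeated arrivals of survivors cost storage during aging. It would be useful to have a variant of XS-CC whose guarantee depends only on the growth of the active graph.
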